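# Solving Piecewise Smooth Banded Locally Toeplitz Systems in $O(n^{d+\varepsilon}+\kappa n^{d-1+\varepsilon})$ Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems $Ax=b$ on a subset of a $d$-dimensional grid of side $n$. The matrix is given by a stencil of fixed width, whose bounded matrix coefficients vary smoothly away from a $(d-1)$-dimensional set of boundaries and interfaces. Suppose a polynomially large bound $\kappa\ge\|A^{-1}\|$ is known. We prove that, for all fixed $\varepsilon,M>0$, the system can be solved to relative accuracy $n^{-M}$ in $O(n^{d+\varepsilon}(1+\kappa/n))$ operations of exact arithmetic. No symmetry, definiteness or ellipticity is required. For a hyperbolic system with such coefficients and a stable space discretization, one trapezoidal time step therefore has almost linear cost, uniformly for Courant numbers up to a constant times $n$. The same cost is obtained for the weakly damped Helmholtz equation with a fixed number of points per wavelength. The proof reduces every such system to one of skew-Hermitian type. It then bounds the number of dense columns of the propagator in a local Fourier frame, with no assumption on eigenvalue crossings.

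**Abbreviated Title.** Piecewise Smooth Locally Toeplitz Systems

**Key Words.** Locally Toeplitz matrix, skew-Hermitian type matrix, preconditioner, hyperbolic system, wave packet

## §1 Introduction.

Let $\Omega\subset\{1,\dots,n\}^d$, and let $A$ act on vectors $(u_j)_{j\in\Omega}$, $u_j\in\mathbb C^m$, by

$$
(Au)_j=\sum_{|k|\le w}A_{j,j+k}\,u_{j+k},\qquad \|A_{j,j+k}\|\le c_0. \tag{1}
$$

Here $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the $\ell_2$-norm, and blocks with an index outside $\Omega$ are zero. Let $\Gamma$ be a nonempty set of grid points in $[-n,2n]^d$, and let $\rho(x)$ be the distance from $x\in\mathbb R^d$ to $\Gamma$. We call $A$ *piecewise smooth* if two conditions hold.

(a) For $1\le r\le n$, at most $c_0rn^{d-1}$ grid points satisfy $\rho\le r$.

(b) There are smooth matrix functions $a_k$ on $\{\rho>1\}$ such that, for all $j\in\mathbb Z^d$ with $\rho(j+k/2)>1$ and all multi-indices $\beta$,

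$$
A_{j,j+k}=a_k(j+k/2),\qquad \|\partial^\beta a_k(x)\|\le c_{|\beta|}\,\rho(x)^{-|\beta|}. \tag{2}
$$

The set $\Gamma$ marks the boundary and the interfaces, where only (1) is required. These matrices are banded multilevel relatives of the locally Toeplitz matrices of Tilli [14]. They arise from difference schemes for equations with piecewise smooth coefficients. An implicit centered step for a symmetric hyperbolic system gives, up to boundary and lower order terms, a matrix of *skew-Hermitian type*, $\alpha^{-1}I+iH$. Here $H$ is Hermitian and $\alpha$ is proportional to the Courant number.

Chan and Jin [3] proved superlinear convergence for one-level Toeplitz systems of this type with circulant and skew-circulant preconditioners. They also tested these preconditioners in two dimensions at large Courant numbers. Related preconditioners were developed by Holmgren and Otto [11]. The one-level clustering theory does not extend to several levels in general, see Serra Capizzano and Tyrtyshnikov [13]. Variable coefficients are a further obstacle, as we show in §5.

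For the class above, with $\|A^{-1}\|\le\kappa$, the best bounds known to us make no use of smoothness. Conjugate gradients on the normal equations cost $O(\kappa n^d\log n)$ for polynomial accuracy. Order $\kappa$ products are necessary for general matrices that are accessed only through products [6]. Nested dissection [10] costs $O(n^{3(d-1)})$ for $d\ge2$. Fast matrix multiplication lowers this, but the Schur complements still have about $n^{2(d-1)}$ entries. For $d=3$ and $\kappa\sim n$, none of these bounds is below $n^4$. Sweeping preconditioners [8] are faster in experiments on the Helmholtz equation, but we know of no proof for general media.

The closest work concerns time stepping. Engquist, Osher and Zhong [7] computed propagators by repeated squaring in a basis in which they are sparse. Demanet and Ying [5] did so for the wave equation in smooth periodic media. The underlying sparsity theorems, such as that of Candès and Demanet [2], assume characteristics of constant multiplicity and no boundary. Ahmad et al. [1] handled boundaries by a recursion in time, for stencils with constant coefficients.

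In this paper we solve every piecewise smooth system with $\|A^{-1}\|\le\kappa\le n^M$, to relative accuracy $n^{-M}$, in $O(n^{d+\varepsilon}(1+\kappa/n))$ operations. The main difficulty is that eigenvalues of the generating function may cross. We show in §2 that crossings, however degenerate, spoil essentially no more columns of the propagator than a hypersurface would. In §3 we use this to apply $e^{-itH}$, for Hermitian piecewise smooth $H$ and $t\le n$, at almost linear cost. In §4 we build the preconditioner for skew-Hermitian type systems and deduce the general result. Applications are given in §5.

All algorithms are deterministic. They use the entries of the matrix, the set $\Gamma$ and the stated bounds, but not the functions $a_k$. We count exact arithmetic operations, comparisons and evaluations of elementary functions. Implied constants may depend on $d,m,w,\varepsilon,M$ and $c_0,c_1,\dots$, and grid sizes are assumed large.

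## §2 Sparsity of the Propagator.

We start without boundaries. Let $L=\ell^2$ with $\ell$ a power of two. We call $H$ *locally circulant* if

$$
(Hu)_j=\sum_{|k|\le w}a_k\Big(\frac{j+k/2}{L}\Big)u_{j+k},\qquad j\in(\mathbb Z/L\mathbb Z)^d,
$$

where the $a_k$ have period one in each variable, $a_{-k}=a_k^*$, and $\partial^\beta a_k=O(1)$ for each $\beta$. Both $H$ and its generating function $f(x,\theta)=\sum_k a_k(x)e^{ik\cdot\theta}$ are then Hermitian.

We write $z=(y,\xi)\in\mathbb R^{2d}$ and $(\tau_z\psi)(y')=e^{i\xi\cdot y'}\psi(y'-y)$. A *packet at $z$* is a function $\tau_z\psi$ for which every Schwartz seminorm of $\psi$ is $O(1)$. Let $\mathrm{Op}(a)$ denote the Weyl quantization of a matrix function $a(z)$. We use three standard facts, see Zworski [15, Chapter 4].

(W1) If $\partial^\beta a(z)=O((1+|z|)^K)$ for every $\beta$ and a fixed $K$, then $\mathrm{Op}(a)$ maps packets at $0$ to packets at $0$.

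(W2) $\tau_z^{-1}\mathrm{Op}(a)\tau_z=\mathrm{Op}(a(z+\cdot))$.

(W3) For $R\ge1$, let $\mathcal S$ be the class of $a$ with $\partial^\beta a=O(R^{-|\beta|})$ for every $\beta$. If $a,b\in\mathcal S$, then $\mathrm{Op}(a)\mathrm{Op}(b)=\mathrm{Op}(a\#b)$ with $a\#b-ab\in R^{-2}\mathcal S$. If either factor is constant, $a\#b=ab$.

Functions are transferred to the grid by

$$
(\mathcal R\phi)_j=(2\ell)^{-d/2}\sum_{e\in\mathbb Z^d}\phi(j/\ell+\ell e).
$$

Put $P(z)=\ell f(z/\ell)$, so that $\partial^\beta P=O(\ell^{1-|\beta|})$. The quantization of $a_k(y/\ell)e^{ik\cdot\xi/\ell}$ sends $\phi(y)$ to $a_k(y/\ell+k/(2L))\,\phi(y+k/\ell)$. Hence

$$
\mathcal R\,\mathrm{Op}(P)=\ell H\mathcal R. \tag{3}
$$

Fix a real $\omega\in C_c^\infty((-1,1)^d)$ with $\sum_{e\in\mathbb Z^d}\omega(y-e)^2=1$. For $\nu=(\nu_1,\nu_2)\in\mathbb Z^d\times\mathbb Z^d$, put $z_\nu=(\nu_1,\pi\nu_2)$ and $g_\nu=\mathcal R\tau_{z_\nu}\omega$. This vector depends only on the class of $\nu$ in

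$$
\mathcal N=(\mathbb Z/\ell\mathbb Z)^d\times(\mathbb Z/2\ell\mathbb Z)^d,
$$

and $|\mu-\nu|$ will denote distance on this torus. Define $(Wu)_\nu=\sum_j\overline{g_\nu(j)}\,u_j$. For fixed $\nu_1$, this is the unitary discrete Fourier transform of a windowed piece of $u$. Thus $W^*W=I$, and $W$ and $W^*$ can be applied in $O(L^d\log L)$ operations.

Poisson summation gives

$$
(W\mathcal R\phi)_\nu=2^{-d}\sum_{\nu'\equiv\nu}\int\overline{\tau_{z_{\nu'}}\omega}\;\phi\,dy .
$$

So if $\phi$ is a packet at $z$, then for every $K$,

$$
\|(W\mathcal R\phi)_\nu\|\le C_K\max_{\nu'\equiv\nu}(1+|z-z_{\nu'}|)^{-K},\qquad \|\mathcal R\phi\|=O(1). \tag{4}
$$

Our object is the block matrix $T(s)=We^{-is\ell H}W^*$, which satisfies $\|T(s)\|\le1$ and $T(2s)=T(s)^2$. We establish three claims.

I. $T(s)$ is nearly banded, with bandwidth about $1+s$.

II. Where the eigenvectors and eigenvalue gaps of $f$ vary slowly, a packet splits into at most $m$ packets, however small the gaps are.

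III. This covers all but a fraction of about $(1+s)/\ell$ of the columns.

Claim I follows from a standard commutator argument.

**Lemma 1.** *Let $H$ be locally circulant. For every integer $K\ge1$, all $s\ge0$ and all $\mu\ne\nu$,*

$$
\|T(s)_{\mu\nu}\|\le C_K\big((1+s)/|\mu-\nu|\big)^K .
$$

**Proof.** Call a block matrix *decaying* if its blocks are $O((1+|\mu-\nu|)^{-K})$ for every $K$. Such matrices have bounded norm and are closed under products. By (4), the orthogonal projection $\Pi=WW^*$ is decaying.

Let $D=\mathrm{diag}(P(z_\nu))$. Since $\nabla P=O(1)$, the commutator $[\Pi,D]$ is decaying. By (W1) and (W2), $\mathrm{Op}(P-P(z_\nu))$ maps packets at $z_\nu$ to packets at $z_\nu$. Hence $\ell WHW^*-\Pi D$ is decaying, by (3) and (4). Consider the Hermitian matrix

$$
G=\ell WHW^*+(I-\Pi)D(I-\Pi)=D+(\ell WHW^*-\Pi D)+[\Pi,D]\Pi .
$$

Then $G-D$ is decaying. Also $GW=\ell WH$, so $T(s)=e^{-isG}\Pi$.

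Fix $\nu$, and let $\mathrm{ad}$ denote commutation with $\mathrm{diag}(|\mu-\nu|I)_{\mu\in\mathcal N}$. For $r\ge1$, both $\mathrm{ad}^rG$ and $\mathrm{ad}^r\Pi$ have bounded norm. The matrices $Y_K=\mathrm{ad}^Ke^{-isG}$, $K\ge1$, vanish at $s=0$ and satisfy

$$
i\partial_sY_K=GY_K+\sum_{r=1}^K\binom Kr(\mathrm{ad}^rG)\,Y_{K-r}.
$$

Duhamel's formula and induction give $\|Y_K\|=O((1+s)^K)$. The same bound follows for $\mathrm{ad}^KT(s)$, whose $(\mu,\nu)$ block is $|\mu-\nu|^KT(s)_{\mu\nu}$. □

For claim II we combine adiabatic decoupling, as in Panati, Spohn and Teufel [12], with packet propagation, as in Combescure and Robert [4]. We need a version that is uniform in the sizes of the gaps.

**Lemma 2.** *Let $0<\delta<1$ and $R\ge\delta^{-1}$. Suppose $\tilde PV=V\Lambda$ on $\mathbb R^{2d}$, where $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ is real and*

$$
V,\ V^{-1}\in\mathcal S,\qquad \tilde P-\tilde P(0),\ \Lambda-\Lambda(0)\in R\mathcal S .
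$$

*Suppose that for $p\ne p'$ there are numbers $\gamma_{pp'}>0$ with*

$$
\lambda_p-\lambda_{p'}\in\gamma_{pp'}\mathcal S,\qquad(\lambda_p-\lambda_{p'})^{-1}\in\gamma_{pp'}^{-1}\mathcal S .
$$

*Let $\phi_0$ be a packet at $0$, and fix $K$. Then there is a function $\phi(s)$, $0\le s\le\delta^2R$, such that $\delta^{-K}(\phi(0)-\phi_0)$ is a packet at $0$, and each of*

$$
\phi(s),\qquad\delta^{-K}\big(i\partial_s-\mathrm{Op}(\tilde P)\big)\phi(s)
$$

*is a sum of at most $m$ packets at points of size $O(s)$. The constants do not depend on $\delta$, $R$ or the $\gamma_{pp'}$.*

**Proof.** Join $p$ and $p'$ when $\gamma_{pp'}\le(\delta R)^{-1}$, and call the connected components clusters. Within a cluster, $\lambda_p-\lambda_{p'}\in(\delta R)^{-1}\mathcal S$. Between clusters, $(\lambda_p-\lambda_{p'})^{-1}\in\delta R\,\mathcal S$.

We first construct $X\in V+\delta\mathcal S$ and $F\in R^{-1}\mathcal S$, with $F$ block diagonal with respect to the clusters, such that

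$$
\tilde P\#X-X\#(\Lambda+F)\in\delta^KR^{-1}\mathcal S . \tag{5}
$$

By (W3), for every $Y\in\mathcal S$ both $\tilde P\#Y-\tilde PY$ and $Y\#\Lambda-Y\Lambda$ lie in $R^{-1}\mathcal S$. So $X=V$, $F=0$ gives (5) for $K=0$.

Suppose the left side of (5) equals $VE$ with $E\in\delta^KR^{-1}\mathcal S$. Let $E'$ be the block diagonal part of $E$. Put $Y_{pp'}=-E_{pp'}/(\lambda_p-\lambda_{p'})$ between clusters and $Y_{pp'}=0$ within them. Then $Y\in\delta^{K+1}\mathcal S$. Replace $X$ by $X+VY$ and $F$ by $F+E'$. The left side of (5) becomes

$$
VE+\tilde P\#(VY)-(VY)\#\Lambda-(VY)\#(F+E')-X\#E' .
$$

Since $R^{-2}\le\delta$, this equals $V(E+\Lambda Y-Y\Lambda-E')=0$ modulo $\delta^{K+1}R^{-1}\mathcal S$. Thus (5) holds for every $K$.

Next, $X\#V^{-1}=I-N$ with $N\in\delta\mathcal S$. The function

$$
\psi_0=\mathrm{Op}(V^{-1})\sum_{r<K}\mathrm{Op}(N)^r\phi_0
$$

is a packet at $0$, and so is $\delta^{-K}(\mathrm{Op}(X)\psi_0-\phi_0)$.

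On one cluster, $\Lambda+F=\lambda I+B$, where $\lambda$ is one of its eigenvalues and $B\in(\delta R)^{-1}\mathcal S$. Let $z(s)=(y(s),\xi(s))$ and $\vartheta(s)$ solve

$$
\dot y=\partial_\xi\lambda,\qquad\dot\xi=-\partial_y\lambda,\qquad\dot\vartheta=y\cdot\partial_y\lambda-\lambda
$$

with zero initial values. Then $z(s)=O(s)$. Differentiation and (W2) give

$$
\big(i\partial_s-\mathrm{Op}(\lambda I+B)\big)e^{i\vartheta}\tau_{z(s)}\chi=e^{i\vartheta}\tau_{z(s)}\big(i\partial_s-\mathrm{Op}(b_s)\big)\chi,
$$

where

$$
b_s(z)=\big[\lambda(z(s)+z)-\lambda(z(s))-\nabla\lambda(z(s))\cdot z\big]I+B(z(s)+z).
$$

For every $\beta$ we have $\partial^\beta b_s=O((\delta R)^{-1}(1+|z|)^2)$.

Let $\chi_0$ be the component of $\psi_0$ in this cluster, and put

$$
\chi_{r+1}(s)=-i\int_0^s\mathrm{Op}(b_{s'})\chi_r(s')\,ds' .
$$

For $s\le\delta^2R$, (W1) shows that $\delta^{-r}\chi_r$ is a packet at $0$. The sum $\chi=\chi_0+\dots+\chi_K$ has residual $-\mathrm{Op}(b_s)\chi_K$, which is $\delta^K$ times a packet.

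Let $\psi(s)$ be the sum of the functions $e^{i\vartheta}\tau_{z(s)}\chi$ over all clusters. By (5), (W1) and (W2), $\phi=\mathrm{Op}(X)\psi$ has the stated properties. □

The hypotheses of Lemma 2 will be verified away from the complex zeros of a discriminant. The following elementary estimate measures the excluded set.

**Lemma 3.** *Let $\Delta\not\equiv0$ be a polynomial of degree at most $K$ on $\mathbb C^{2d}$. In a real cube of side $O(\ell)$, the points within distance $r$ of a complex zero of $\Delta$ have volume $O(r\ell^{2d-1})$. The constant does not depend on the coefficients of $\Delta$.*

**Proof.** Let $g=\partial^\beta\Delta\not\equiv0$. On almost every line parallel to the $p$-th axis, $g$ is a nonzero polynomial in one variable. There $|\partial_pg|>|g|/(4dr)$ is possible only within distance $4dKr$ of one of its at most $K$ roots.

Remove these sets for all $p$ and $\beta$, and remove the real zeros of $\Delta$. The removed volume is $O(r\ell^{2d-1})$. At a remaining point, $|\partial^\beta\Delta(z)|\le(4dr)^{-|\beta|}|\Delta(z)|$ for all $\beta$. For complex $|h|\le r$, Taylor's formula then gives

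$$
|\Delta(z+h)-\Delta(z)|\le(e^{1/2}-1)|\Delta(z)|<|\Delta(z)|. \qquad\square
$$

We can now prove claim III.

**Theorem 1.** *Let $H$ be locally circulant, $0<\varepsilon\le1/4$, $M>0$ and $\delta=\ell^{-\varepsilon}$. There is a function $\rho_*:\mathcal N\to[0,\infty]$, with $\rho_*(\mu)\le\rho_*(\nu)+|\mu-\nu|$, that has the following properties.*

*(i) For $r\ge1$, the number of $\nu$ with $\rho_*(\nu)\le r$ is $O(\delta^{-2d}r\ell^{2d-1})$.*

*(ii) If $0\le s\le\delta^4\ell$ and $\rho_*(\nu)>\delta^{-3}\max(1,s)$, then block column $\nu$ of $T(s)$ is within $O(\ell^{-M})$ of a column with $O(\delta^{-2d})$ nonzero blocks.*

**Proof.** Cover a period cell of $P$ by $O(\delta^{-2d})$ cubes $Q$ of side $\delta\ell$ with centers $z_Q$. Let $P_Q$ be a Taylor polynomial of $P$ at $z_Q$, plus $\sigma_Q\,\mathrm{diag}(1,\dots,m)$, where $0\le\sigma_Q\le\ell^{-M-1}$. For a sufficiently large fixed degree and every $\beta$,

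$$
\partial^\beta(P-P_Q)=O(\ell^{-M-1})\quad\text{for real }|z-z_Q|\le4\delta\ell. \tag{6}
$$

For complex $|z-z_Q|\le\ell$ we have $P_Q=O(\ell)$ and $\nabla P_Q=O(1)$.

Let $\Delta_Q(z)$ be the discriminant of the characteristic polynomial of $P_Q(z)$. It has bounded degree in $z$. As a polynomial in $\sigma_Q$, the value $\Delta_Q(z_Q)$ has degree $m(m-1)$ and leading coefficient at least one. We can therefore choose $\sigma_Q$ so that $|\Delta_Q(z_Q)|\ge\ell^{-C}$. Here and below $C$ denotes various constants.

Let $Z\subset\mathbb C^{2d}$ be the union of the sets $\{\Delta_Q=0,\ |z-z_Q|\le\ell\}$ and their translates by the periods of $P$. Put

$$
\rho_*(\nu)=\pi^{-1}\mathrm{dist}(z_\nu,Z).
$$

For $r\le\ell$, only boundedly many translates matter. Lemma 3, applied to the disjoint unit cubes centered at the $z_\nu$, then gives (i). For $r>\ell$, (i) is trivial.

For (ii), put $R=\delta^{-2}\max(1,s)$ and $R_1=R/\delta\le\delta\ell$. Take $Q$ containing $z_\nu$, and move the origin to $z_\nu$. The polynomial $\Delta_Q$ has no zero with $|z|\le\pi R_1$. Hence on the polydisc $|z|\le2R_1$ the matrix $P_Q$ has simple holomorphic eigenvalues $\lambda_p$, with spectral projections

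$$
E_p=\prod_{p'\ne p}\frac{P_Q-\lambda_{p'}I}{\lambda_p-\lambda_{p'}} .
$$

Each point $z$ of this polydisc is at distance at least one from every zero of $\Delta_Q$. Factoring $\Delta_Q$ on the complex line through $z$ and $z_Q$ gives

$$
|\Delta_Q(z_Q)|\le(1+\ell)^{\deg\Delta_Q}|\Delta_Q(z)| .
$$

Therefore, on the polydisc,

$$
\ell^{-C}\le|\lambda_p-\lambda_{p'}|\le C\ell,\qquad\|E_p\|\le\ell^C. \tag{7}
$$

We derive three sharper estimates on the smaller polydisc $|z|\le3R$.

First, $\log|\lambda_p-\lambda_{p'}|$ is harmonic and $O(\log\ell)$ on the large polydisc. It therefore varies by $O(\delta\log\ell)$ on the small one. So each gap stays within a factor two of its modulus $\gamma_{pp'}$ at the origin.

Second, $P_Q(0)$ is Hermitian and $P_Q(z)-P_Q(0)=O(R)$. Thus $\lambda_p(z)$ stays in a union of $m$ discs of radius $O(R)$. By connectedness, $\lambda_p(z)-\lambda_p(0)=O(R)$.

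Third, $\|E_p\|=1$ at real points. Let $z=u+iv$ with $u,v$ real, $v\ne0$ and $|z|\le R_1/\log\ell$. The function

$$
\zeta\mapsto\log\|E_p(u+\zeta R_1v/|v|)\|
$$

is subharmonic on the upper half of the unit disc. It vanishes on the diameter and is at most $C\log\ell$ on the arc, by (7). The harmonic measure of the arc at $i|v|/R_1$ is at most $2|v|/R_1$. Hence $\|E_p(z)\|=O(1)$. Cauchy's estimate now gives $E_p(z)-E_p(0)=O(\delta\log\ell)$ for $|z|\le3R$.

Let $v_p$ be orthonormal eigenvectors of $P_Q(0)$, and let $V(z)$ have columns $E_p(z)v_p$. By the third estimate, $V$ and $V^{-1}$ are bounded on $|z|\le3R$.

Take a smooth $\varphi$ with values in $[0,1]$, equal to one for $|z|\le1$ and zero for $|z|\ge2$. Compose $P_Q$, $V$ and the $\lambda_p$ with the map $z\mapsto\varphi(z/R)z$ of $\mathbb R^{2d}$. By Cauchy's estimates, the resulting functions $\tilde P,V,\Lambda$ satisfy the hypotheses of Lemma 2. Apply that lemma to $\phi_0=\omega e$, with $e$ a coordinate vector of $\mathbb C^m$ and $\delta^K\le\ell^{-M-1}$. The packets obtained are centered at points $|z'|\le R/2$.

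By (6), each derivative of $P-\tilde P$ is $O(\ell^{-M-1})$ on $|z|\le R$. It is $O(\ell)$ everywhere. Since $R\ge\ell^{2\varepsilon}$, there is a fixed $K'$ with

$$
\partial^\beta(P-\tilde P)(z'+z)=O\big(\ell^{-M-1}(1+|z|)^{K'}\big)\quad\text{for all }z\text{ and }\beta .
$$

Now (W1), (W2), (3) and (4) show that $(i\partial_s-\ell H)\mathcal R\phi=O(\ell^{-M-1})$. As $H$ is Hermitian and $s\le\ell$, Duhamel's formula gives

$$
e^{-is\ell H}g_\nu e=\mathcal R\phi(s)+O(\ell^{-M}).
$$

By (4), we may keep only those entries of $W\mathcal R\phi(s)$ that lie within $\delta^{-1}$ of the at most $m$ centers, with a further error $O(\ell^{-M})$. This proves (ii). □

## §3 Cost of the Propagator.

When the time is halved, we need twice as many steps, but the exceptional set is half as large. The next lemma exploits this balance. It is an abstract form of the boundary recursion of Ahmad et al. [1]. We use it first on $\mathcal N$ and then on $\Omega$.

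**Lemma 4.** *Let $T_0,\dots,T_J$ be matrices with $\|T_q\|\le1$ and $T_q=T_{q-1}^2$. Let $\emptyset=B_0\subset B_1\subset\cdots$ be tabulated sets of indices, with $B_q$ the whole index set for $q>J$. Let $\chi_q$ be the coordinate projection onto $B_q$. Suppose that linear maps $F_q$ and numbers $\eta\le3^{-J}/2$ and $\mathcal C$ satisfy:*

*(i) $\|(F_q-T_q)(I-\chi_q)\|\le\eta$ for $0\le q\le J$;*

*(ii) $\|(I-\chi_{q+1})T_{q-1}\chi_q\|\le\eta$ for $1\le q\le J$;*

*(iii) the size of $B_{q+2}$, and the cost of applying $F_q$ to a vector supported in $B_{q+2}\setminus B_q$, are at most $2^{q-J}\mathcal C$ for $0\le q\le J$.*

*Then a linear map within $2\cdot3^J\eta$ of $T_J$ can be applied in $O((J+1)\mathcal C)$ operations.*

**Proof.** Define $\mathcal A_0=F_0$ and

$$
\mathcal A_q=F_q(I-\chi_q)+\mathcal A_{q-1}\chi_{q+1}\mathcal A_{q-1}\chi_q .
$$

The errors $e_q=\|\mathcal A_q-T_q\|$ satisfy $e_0\le\eta$ and $e_q\le2\eta+2e_{q-1}+e_{q-1}^2$. By induction, $e_q\le(2\cdot3^q-1)\eta\le1$.

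One application of $\mathcal A_J$ calls $\mathcal A_q$ exactly $2^{J-q}$ times, always on a vector supported in $B_{q+2}$. Store vectors as lists of nonzero entries. The output of such a call has at most $\sum_{r\le q}2^{r-J}\mathcal C$ entries. So the call costs $O(2^{q-J}\mathcal C)$, apart from its two subcalls. Each level therefore costs $O(\mathcal C)$. □

The algorithm below finds its own exceptional sets. The function $\rho_*$ enters only in the analysis.

**Theorem 2.** *Let $H$ be locally circulant, $0\le t\le L$, and $\varepsilon,M>0$. From the entries of $H$, a linear map within $L^{-M}$ of $e^{-itH}$ can be constructed and applied in $O(L^{d+\varepsilon})$ operations.*

**Proof.** Put $\delta=\ell^{-\varepsilon}$ with $\varepsilon\le1/4$. It suffices to obtain the cost $O(L^d\delta^{-C})$ with an exponent $C$ depending only on $d$, since $\varepsilon$ can then be decreased. By dividing $t$ into $\lceil\delta^{-4}\rceil$ equal steps, we may assume $t\le\delta^4L$. Put

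$$
2^J=\ell,\qquad T_q=T(2^qt/L),\qquad\eta=L^{-M-d-3},\qquad\eta'=L^{-2}\eta .
$$

Then $e^{-itH}=W^*T_JW$. Let $r_q=\delta^{-1}\max(1,2^q)$. By Lemma 1, the part of $T_q$ outside the band $|\mu-\nu|\le r_q$ has Frobenius norm $O(L^{-K})$ for every $K$.

*The initial matrix.* The blocks of $WHW^*$ vanish unless $|\mu_1-\nu_1|\le2$. They have the form

$$
\sum_ke^{i\pi\nu_2\cdot k/\ell}\,\hat c_{k,\mu_1,\nu_1}(\mu_2-\nu_2),
$$

where $\hat c_{k,\mu_1,\nu_1}$ is the discrete Fourier transform of $H_{j,j+k}$ multiplied by two windows. The same holds for $\Pi$. So both matrices can be computed within the band $r_0$ by fast Fourier transforms. By the proof of Lemma 1 they are decaying, so their remaining parts are $O(L^{-K})$ for every $K$.

Now

$$
T_{-J}=\Pi+\sum_{r\ge1}\frac{(-itWHW^*/L)^r}{r!},\qquad t/L\le\delta^4 .
$$

A fixed number of terms thus gives any prescribed polynomial accuracy. Square the result $J$ times, cutting it to the band $r_0$ each time. Each squaring at most triples the Frobenius error and adds $O(L^{-K})$. Since $3^J\le L$, we obtain a matrix $S_0$ of bandwidth $r_0$ with $\|S_0-T_0\|_F\le\eta'$.

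*Squaring with rejection.* Put $\sigma=\lceil\delta^{-2d-1}\rceil$ and $B_0=\emptyset$. Call a block column with index $\nu$ *admissible at level $q$* if it has at most $\sigma$ nonzero blocks, all within distance $r_q$ of $\nu$. For $q=1,\dots,J$, do the following.

1. Put into $B_q$ every index within distance $r_q$ of $B_{q-1}$.
2. For every other $\nu$, compute column $\nu$ of $S_{q-1}^2$. Keep the $\sigma$ blocks of largest Frobenius norm within the band $r_q$. This gives a nearest admissible column.
3. If the discarded part has Frobenius norm at most $\eta$, accept the result as column $\nu$ of $S_q$. Otherwise put $\nu$ into $B_q$.

Columns of $S_q$ indexed by $B_q$ are set to zero. Neighborhoods can be formed in linear time, one coordinate at a time. Each level therefore costs $O(L^d\sigma^2\log L)$.

For a set $X$ of indices, let $\|\cdot\|_X$ be the Frobenius norm of the columns in $X$. Suppose $X'$ contains the $r_{q-1}$-neighborhood of $X$, and $\|S_{q-1}-T_{q-1}\|_{X'}\le1$. The columns of $S_{q-1}$ in $X$ are supported in $X'$, and they form a matrix of norm at most two. From $S^2-T^2=(S-T)S+T(S-T)$ we obtain

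$$
\|S_{q-1}^2-T_q\|_X\le3\,\|S_{q-1}-T_{q-1}\|_{X'}. \tag{8}
$$

*Accepted columns are accurate.* Take for $X$ and $X'$ the complements of $B_q$ and $B_{q-1}$. By (8), the test in step 3 and induction,

$$
\|S_q-T_q\|_{\mathcal N\setminus B_q}\le3^{q+1}|\mathcal N|^{1/2}\eta. \tag{9}
$$

*Few columns are rejected.* Let $G_q=\{\nu:\rho_*(\nu)>\delta^{-3}2^q\}$. The $r_q$-neighborhood of $G_q$ lies in $G_{q-1}$. Apply Lemma 1, and Theorem 1 with a sufficiently large accuracy exponent. They show that $T_q$ is within $\eta'$, in $\|\cdot\|_{G_q}$, of a matrix with admissible columns. We claim that

$$
G_q\cap B_q=\emptyset,\qquad\|S_q-T_q\|_{G_q}\le7^q\eta' .
$$

This holds for $q=0$. Suppose it holds for $q-1$. Then step 1 rejects no index of $G_q$, and (8) gives $\|S_{q-1}^2-T_q\|_{G_q}\le3\cdot7^{q-1}\eta'$. Step 2 chooses nearest admissible columns, so the parts discarded on $G_q$ have total Frobenius norm at most

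$$
3\cdot7^{q-1}\eta'+\eta'\le7^J\eta'\le\eta .
$$

All these columns are therefore accepted, with total error at most $(6\cdot7^{q-1}+1)\eta'\le7^q\eta'$. This proves the claim. By Theorem 1(i),

$$
|B_q|=O(\delta^{-2d-3}\,2^{q-J}L^d).
$$

Finally, apply Lemma 4 with $F_q=S_q$. Condition (i) follows from (9), and condition (ii) from step 1 and Lemma 1, both with tolerance $3^{J+1}|\mathcal N|^{1/2}\eta$. Condition (iii) holds with $\mathcal C=O(\sigma\delta^{-2d-3}L^d)$. The error after all $\lceil\delta^{-4}\rceil$ steps is $O(L^{(d+5)/2}\eta)$, which is less than $L^{-M}$. □

We now restore boundaries and interfaces.

**Theorem 3.** *Let $H$ be Hermitian and piecewise smooth, $0\le t\le n$, and $\varepsilon,M>0$. A linear map within $n^{-M}$ of $e^{-itH}$ can be constructed and applied in $O(n^{d+\varepsilon})$ operations.*

**Proof.** Replacing $a_k$ by $(a_k+a_{-k}^*)/2$, we may assume $a_{-k}=a_k^*$. Every matrix satisfying (1) has norm at most $c_0(2w+1)^d$. So there is a constant $\gamma$ such that, for every Hermitian matrix of this kind and $0\le t'\le\tau$, the Taylor polynomial of degree $\lceil\gamma\tau\rceil$ approximates $e^{-it'H}$ within $2^{-\tau}$.

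Let $J\ge0$ be least with $t/2^J\le n^\varepsilon$. Put $t_q=2^{q-J}t$ and $T_q=e^{-it_qH}$. For $q\ge1$ we have $t_q>n^\varepsilon$. Let $L_q$ be the least power of four with

$$
L_q\ge4\big(\lceil t_q\rceil+w\lceil\gamma t_q\rceil\big).
$$

Choose a constant $\gamma'$ with $L_q\le\gamma't_q$, and set

$$
B_q=\{j\in\Omega:\rho(j)\le\gamma't_q\},\qquad1\le q\le J .
$$

The distances $\rho(j)$ can be tabulated in $O(n^d)$ operations. A polynomial of degree $r$ in $H$ has bandwidth $wr$. Hence condition (ii) of Lemma 4 holds with error at most $2^{-n^\varepsilon}$.

Let $F_0$ be the Taylor polynomial of $T_0$ of degree $\lceil\gamma n^\varepsilon\rceil$. For $q\ge1$, tile the grid by cubes of side $\lceil t_q\rceil$, and split the input of $F_q$ accordingly. A cube carrying a nonzero piece contains a point $j_0$ with $\rho(j_0)>L_q$.

Fix a smooth $\varphi$ with values in $[0,1]$, equal to one for $|x|\le1/4$ and supported in $|x|<1/2$. On the torus of side $L_q$, represented by $|j|\le L_q/2$, define

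$$
\tilde H_{j,j+k}=\varphi\Big(\frac{j+k/2}{L_q}\Big)H_{j_0+j,\,j_0+j+k}.
$$

Its coefficients are the periodic extensions of $\varphi(x)a_k(j_0+L_qx)$. On their supports $\rho(j_0+L_qx)\ge L_q/2$. By (2), $\tilde H$ is therefore locally circulant, with uniform constants.

The first $\lceil\gamma t_q\rceil$ powers of $H$ and $\tilde H$ agree on the given piece, because it stays within $L_q/4$ of $j_0$. So the two propagators agree on it up to relative error $2^{1-t_q}$. We define $F_q$ by applying Theorem 2 on each cube, adding the results and restricting to $\Omega$. Since $L_q\ge n^\varepsilon$, condition (i) holds with any prescribed polynomial accuracy in $n$.

It remains to check (iii). Let $q\le J-2$. By (a), $|B_{q+2}|=O(t_qn^{d-1})$. If $q\ge1$, the cubes meeting $B_{q+2}$ lie in a set where $\rho=O(t_q)$. There are thus $O((n/t_q)^{d-1})$ of them, each costing $O(t_q^{d+\varepsilon})$. If $q=0$, we perform $O(n^\varepsilon)$ products on $O(t_0n^{d-1})$ points. In both cases the cost is

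$$
O(t_qn^{d-1+\varepsilon})=O(2^{q-J}n^{d+\varepsilon}).
$$

For $q\ge J-1$, the whole grid is processed in $O(n^{d+\varepsilon})$ operations. Lemma 4 completes the proof, after decreasing $\varepsilon$ to absorb a logarithm. □

## §4 The Preconditioned System.

For matrices of skew-Hermitian type, Theorem 3 gives a preconditioner whose singular value cluster has no outliers.

**Theorem 4.** *Let $A=\alpha^{-1}I+iH$, where $H$ is Hermitian and piecewise smooth. Let $\varepsilon,M>0$ and $1\le\alpha\le n^M$. There is a linear map $\Phi$ with*

$$
\|I-\Phi A\|\le n^{-M}
$$

*that can be constructed and applied in $O(n^{d+\varepsilon}(1+\alpha/n))$ operations. In particular, $\Phi b$ solves $Ax=b$ with relative error at most $n^{-M}$.*

**Proof.** Let $J$ be least with $2^J\ge(M+1)\alpha\log n$, and put

$$
\Phi_0=\Big(\int_0^1e^{-tA}\,dt\Big)\prod_{q=0}^{J-1}\big(I+e^{-2^qA}\big).
$$

The product telescopes to $I-\Phi_0A=e^{-2^JA}$, whose norm is $e^{-2^J/\alpha}\le n^{-M-1}$.

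Since $\|A\|=O(1)$, the integral is evaluated to polynomial accuracy by $O(\log n)$ Taylor terms. Each matrix $e^{-2^qA}=e^{-2^q/\alpha}e^{-i2^qH}$ needs $\lceil2^q/n\rceil$ uses of Theorem 3. The total number of uses is $O((1+\alpha/n)\log n)$.

The factors of $\Phi_0$ have norm at most two. Errors $\eta\le1$ in the factors therefore change the product by at most $(J+1)3^J\eta$, and $3^J$ is polynomially bounded. A sufficiently large accuracy exponent in Theorem 3 gives the required $\Phi$. □

Every piecewise smooth system reduces to this case, which gives the main result.

**Theorem 4′.** *Let $A$ be piecewise smooth and nonsingular, and let $\varepsilon,M>0$. Suppose a number $\kappa$ is given with $\|A^{-1}\|\le\kappa$ and $1\le\kappa\le n^M$. Then for every $b$, a vector $\tilde x$ with*

$$
\|\tilde x-A^{-1}b\|\le n^{-M}\|A^{-1}b\|
$$

*can be computed in $O(n^{d+\varepsilon}(1+\kappa/n))$ operations, including all preprocessing.*

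**Proof.** The matrix

$$
H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}
$$

is Hermitian. Grouped by grid points, it is piecewise smooth with blocks of order $2m$, because $A^*$ has coefficients $a_{-k}^*$. Its eigenvalues have modulus at least $1/\kappa$.

Put $\alpha=2\kappa$ and $G=(\alpha^{-1}I+iH)^{-1}$. Then $\|G/\alpha\|\le1/2$, and

$$
\binom{0}{A^{-1}b}=H^{-1}\binom b0=i\sum_{r\ge0}(G/\alpha)^rG\binom b0 .
$$

Keep $O(\log n)$ terms, and replace $G$ by the map of Theorem 4 with a sufficiently large accuracy exponent. The error is then at most $n^{-M-1}\|b\|$. Since $\|b\|=O(\|A^{-1}b\|)$, the result follows. □

This reduction is the reason for allowing arbitrary crossings in Theorem 1. Even if $A$ has a scalar generating function $f$, the generating function of $H$ has eigenvalues $\pm|f|$. They meet at the zeros of $f$, which are what make the system difficult.

## §5 Applications.

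We apply Theorem 4′ to two problems. In both, the domain is a fixed Lipschitz domain in the unit cube and the mesh width is $1/n$. The coefficients have bounded derivatives of all orders off finitely many Lipschitz interfaces. We take for $\Gamma$ the grid points within a fixed number of cells of the boundary or an interface. Then (a) holds.

**Problem 1.** Consider the hyperbolic system

$$
\frac{\partial u}{\partial t}+\sum_{r=1}^dB_r(x)\frac{\partial u}{\partial x_r}+B_0(x)u=g .
$$

A fixed centered or upwind-biased stencil with such coefficients, together with a bounded local boundary closure, gives $u'+n\mathcal Lu=g$ with $\mathcal L$ piecewise smooth. Assume the usual stability estimate $\|e^{-tn\mathcal L}\|\le Ce^{ct}$ for $t\ge0$, with $c\ge1$.

The trapezoidal rule with step $\Delta t$ leads to

$$
A=\alpha^{-1}I+\mathcal L,\qquad\alpha=n\Delta t/2 .
$$

For $2/n\le\Delta t\le1/c$, the formula $A^{-1}=\int_0^\infty e^{-t/\alpha}e^{-t\mathcal L}\,dt$ gives $\|A^{-1}\|\le2C\alpha=O(n)$. Hence one step costs $O(n^{d+\varepsilon})$ operations, uniformly over this range of Courant numbers.

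As an example, take the two-dimensional scheme of [3] with smooth positive variable speeds $v_1,v_2$:

$$
\mathcal L=\tfrac12V_1(D\otimes I)+\tfrac12V_2(I\otimes D).
$$

Here $V_r$ samples $v_r$, and $D=\mathrm{tridiag}(-1,0,1)$ with its last row replaced by $(0,\dots,0,-2,2)$. For $\Sigma=\mathrm{diag}(1,\dots,1,\tfrac12)$ we have $\Sigma D+D^*\Sigma=2e_ne_n^*\ge0$. Moving a factor $V_r^{1/2}$ across the difference operator changes $\mathcal L$ by $O(1/n)$. The stability estimate therefore holds in the norm defined by $\Sigma\otimes\Sigma$, which is equivalent to the $\ell_2$-norm.

If $v_1/v_2$ is not constant, no circulant or skew-circulant preconditioner keeps the condition number bounded in this example. Choose interior points $x,x'$ and a frequency $\theta$ such that $v_1\sin\theta_1+v_2\sin\theta_2$ vanishes at $x$ but not at $x'$. Cut off the plane wave of frequency $\theta$ smoothly to a square of side $\sqrt n$, and let $u,u'$ be unit translates of it centered near $nx$ and $nx'$. Then $\|A^*u\|=O(\alpha^{-1}+n^{-1/2})$, while $\|A^*u'\|$ is bounded below. Every nonsingular two-level circulant or skew-circulant $S$ has $\|S^*u\|=\|S^*u'\|$. So the condition number of $S^{-1}A$ is at least a constant times $\min(\alpha,\sqrt n)$.

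**Problem 2.** Consider the Helmholtz equation

$$
-\Delta u-\big(k^2q(x)+i\mu k\big)u=g
$$

with Dirichlet conditions, a real coefficient $q$ and a fixed $\mu>0$. Let the wave number $k$ be proportional to $n$. The standard difference matrix, divided by $n^2$, is a Hermitian piecewise smooth matrix minus $i\mu kn^{-2}I$. Thus $\|A^{-1}\|\le n^2/(\mu k)=O(n)$.

The discrete system is therefore solved in $O(n^{d+\varepsilon})$ operations, whatever caustics, corners or trapped rays are present. A shift of order $k$ is the size for which Gander, Graham and Spence [9] proved that, for certain finite element problems and small $\mu$, the damped operator preconditions the undamped one uniformly in $k$. For $\mu=0$, with local absorbing conditions or piecewise smooth absorbing layers, Theorem 4′ gives the same cost provided that $\|A^{-1}\|=O(n)$. That bound has to be verified for the scheme at hand.

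We close with the limits of these results. They are asymptotic operation counts in exact arithmetic. We have not estimated the dependence of the constants on $\varepsilon$ and $M$, and we have not implemented the method. For $\kappa$ much larger than $n$, the bound still saves a factor $n^{1-\varepsilon}$ over conjugate gradients on the normal equations, but it is no longer almost linear.
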